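# Minimax Rates for Heterogeneous Local Horizons, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $n$ clients with unequal local horizons and unequal gradient noise can minimize an average of smooth convex functions in $T\ge3$ communication rounds. We assume full participation, known problem parameters, high dimension, bounded-variance oracles, and uniform bounds $\zeta$ on gradient dissimilarity and $\delta$ on Hessian dissimilarity. Either bound may be vacuous. For every profile of horizons and noise levels, one explicit formula gives the minimax error over all randomized algorithms, within a factor $O(\log^3 n)$. With exact gradients the factor is $O(\log n)$. The formula is attained by a solve-or-delegate rule: each client either runs a corrected local branch or only supplies gradients to the best client. The lower bound shows that no compromise between these two roles is substantially better. In particular, with two clients and exact gradients, all horizons of the slower client below an explicit threshold have the same minimax error up to constants, however fast the other client is.

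## 1 Introduction

Federated clients rarely complete the same amount of local work. Normalized aggregation [2] and control variates [3] reduce the bias of local training. Pasechnyuk-Vilensky and Takáč [1] go further and choose server weights and local amplitudes from each client's horizon, minibatch size and noise. They prove guarantees for particular controllers, but no lower bound. This leaves open what a given profile of clients can achieve at all, and which weights achieve it.

Several boundary cases are understood. For identical clients with equal horizons, Woodworth et al. [4] found the minimax error up to $\log^2 n$. Under Hessian similarity and exact gradients, the lower bound of Arjevani and Shamir [5] is attained by gradient sliding [6]. For gradient dissimilarity, algorithm-independent lower bounds appear in [7], and [8] settles the class in which dissimilarity is bounded only at the optimum. Recent rates for Local SGD under both assumptions are given in [9]. Unequal speeds have also been studied through time complexity [10, 11]. We know of no minimax result that combines limited communication, similar objectives and unequal horizons.

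The difficulty is already visible with two clients whose gradients differ by at most $\zeta$. Suppose one is arbitrarily fast and the other has horizon $H$. The fast client has access to all of the objective except a $\zeta$-Lipschitz remainder, and the slow client makes $HT$ queries in total. One might expect error $\zeta R/\sqrt{HT}$, or the communication limit $\zeta R/T$ if that is larger, where $R$ bounds the norm of a solution. We show that this is false. When the smoothness constant is large, the error is of order $\zeta R/\sqrt T$, just as for $H=1$.

**Contribution.** (1) A minimax formula, tight up to logarithms in $n$, for every profile of horizons and noise levels. (2) A lower-bound construction that keeps the fast clients from helping the slow ones. It is a pair of convex functions with a nonconvex Lipschitz difference. (3) An algorithm that attains the formula, with explicit client roles and clipped inverse-variance weights.

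The construction combines Nemirovski's maximum of coordinates [12] with a chain function. The way they are joined is the new step. Flat regions and random rotations follow [13], and hiding a gradient by a Bernoulli oracle follows [4, 14]. The algorithm uses accelerated stochastic approximation [15] and a quadratic consensus penalty as in [16]. The statistical lower bound is a duality argument of the kind in [17].

**Limitations.** Horizons are fixed across rounds, and the algorithm knows the problem parameters. The lower bounds need high dimension. With noise, they use the general bounded-variance oracle of [4], so they do not cover the smaller class in [1] whose individual samples are smooth and convex. The lower bounds with exact gradients do not have this restriction.

## 2 Model

**Assumption 2.1 (Convex smooth clients).** Let $n\ge2$ and $F=\frac1n\sum_{i=1}^nF_i$, where each $F_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. There is a minimizer $x_\star$ of $F$ with $\|x_\star\|\le R$. Write $F_\star=F(x_\star)$.

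**Assumption 2.2 (Similarity).** For all $i,j$, the function $F_i-F_j$ is $\zeta$-Lipschitz and has a $\delta$-Lipschitz gradient. Here $\zeta\in[0,\infty]$ and $\delta\in[0,L]$.

The choices $\zeta=\infty$ and $\delta=L$ impose no restriction. We use $\infty\cdot0=0$.

**Assumption 2.3 (Horizons and noise).** In each of $T\ge3$ rounds, client $i$ makes $H_i\ge1$ sequential queries. A query at $x$ returns an unbiased estimate of $\nabla F_i(x)$, drawn with fresh independent randomness, with variance at most $v_i^2/b_i$. Write
$$s_i^2:=\frac{v_i^2}{H_ib_i}.$$

A query may be any measurable function of shared random bits, all replies from earlier rounds, and the client's own earlier replies in the current round. The output $\hat x$ may depend on all replies. The minimax error is
$$\mathcal E_T:=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E[F(\hat x)-F_\star].$$

Below, $c$ and $C$ are positive absolute constants that may change between lines, and $\Delta_n$ is the probability simplex. Proofs are in the appendices.

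## 3 Minimax Viewpoint

Define the error of client $i$ working alone on its own function, and its best value capped by the minibatch rate:
$$e_i:=\frac{LR^2}{H_i^2T^2}+\frac{s_iR}{\sqrt T},\qquad e_{\rm lead}:=\min\Big\{\frac{LR^2}{T^2},\ \min_ie_i\Big\}.$$
The prices of delegation and of communication are
$$e_{\rm del}:=\min\Big\{\frac{\delta R^2}{T^2},\frac{\zeta R}{\sqrt T}\Big\},\qquad e_{\rm com}:=\min\Big\{\frac{\delta R^2}{T^2},\frac{\zeta R}{T}\Big\}.$$
The statistical error is $e_{\rm stat}:=\min_{w\in\Delta_n}\mathcal J(w)$, where
$$\mathcal J(w):=\zeta R\,\big\|w-\tfrac1n\mathbf 1\big\|_1+R\Big(\frac1T\sum_iw_i^2s_i^2\Big)^{1/2}.$$

**Theorem 3.1 (Minimax rate for every profile).** Under Assumptions 2.1–2.3, let
$$\mathcal R_T:=\min\Big\{LR^2,\ \ e_{\rm lead}+\frac1n\sum_{i=1}^n\min\{e_i,e_{\rm del}\}+e_{\rm com}+e_{\rm stat}\Big\}.$$
Then
$$\frac{c\,\mathcal R_T}{\log^3(2n)}\le\mathcal E_T\le C\,\mathcal R_T.$$
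If all $v_i=0$, the denominator can be replaced by $\log(2n)$. In either case, if the $e_i$ take at most $k$ distinct values, one factor $\log(2n)$ can be replaced by $k$.

The average $\frac1n\sum_i\min\{e_i,e_{\rm del}\}$ is the price of unequal clients. Each client pays either its own solo error or a delegation price that does not depend on its horizon. Under Hessian similarity alone this average is absorbed by $e_{\rm com}$, and only the best client's horizon affects the optimization error. Under gradient dissimilarity the whole profile can matter.

**Corollary 3.2 (Threshold for a slow client).** Let $n=2$, $v_1=v_2=0$, $\delta=L$ and $H_1\ge H_2$. Up to absolute constants,
$$\mathcal E_T\asymp\frac{LR^2}{H_1^2T^2}+\min\Big\{\frac{LR^2}{H_2^2T^2},\frac{\zeta R}{\sqrt T}\Big\}+\min\Big\{\frac{LR^2}{T^2},\frac{\zeta R}{T}\Big\}.$$

Put $H_\star:=(LR/\zeta)^{1/2}T^{-3/4}$, and suppose $H_\star\ge1$ and $H_1\ge H_\star T^{1/4}$. Every $H_2\le H_\star$ then gives error of order $\zeta R/\sqrt T$. Beyond $H_\star$ the error decreases as $H_2^{-2}$, until it reaches $\zeta R/T$ at $H_2\asymp H_\star T^{1/4}$.

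**Corollary 3.3 (Equal horizons).** If $H_i\equiv H$ and $v_i^2/b_i\equiv\sigma^2$, then within a factor $O(\log^2(2n))$ the minimax error is the smaller of $LR^2$ and
$$\min\Big\{\frac{LR^2}{T^2},\ \frac{LR^2}{H^2T^2}+\frac{\sigma R}{\sqrt{HT}}\Big\}+\min\Big\{\frac{\delta R^2}{T^2},\frac{\zeta R}{T}\Big\}+\frac{\sigma R}{\sqrt{nHT}}.$$

At $\zeta=0$ this is the rate of [4]. For comparison, the Local SGD bound in [9] is $LR^2/(HT)+\sigma R/\sqrt{HT}+\zeta R/\sqrt T$, under a mean-square form of gradient dissimilarity.

**Proposition 3.4 (Clipped weight law).** If $\zeta<\infty$ and all $s_i>0$, then $\mathcal J$ has a minimizer of the form
$$w_i=\min\Big\{\max\Big\{\frac1n,\frac{\tau_-}{s_i^2}\Big\},\frac{\tau_+}{s_i^2}\Big\},\qquad\tau_-\le\tau_+.$$
For $\zeta=0$ one has $\tau_-=\tau_+$.

Thus the comparator $w_i\propto H_ib_i/v_i^2$ of [1] is the optimal choice at $\zeta=0$. With dissimilarity, clients of intermediate precision keep weight $1/n$.

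## 4 Solve-or-Delegate Controller

Fix $w\in\Delta_n$ and put $B:=\zeta\|w-\frac1n\mathbf 1\|_1$. If $B>LR$, output $0$. Otherwise define
$$\widetilde F_i:=F_i+\frac{B}{2R}\|\cdot\|^2,\qquad F_w:=\sum_iw_i\widetilde F_i.$$
These functions are $2L$-smooth, and the $\widetilde F_i$ satisfy Assumption 2.2.

### 4.1 Local branch

**Algorithm 1: Branch$(\phi,x,\lambda,H)$.** Set $\pi_k=2k/(H(H+1))$, $\Pi_k=\sum_{j\le k}\pi_j$ and $z_0=\bar z_0=x$. For $k=1,\dots,H$:

1. Set $q_k=(\Pi_{k-1}\bar z_{k-1}+\pi_kz_{k-1})/\Pi_k$ and query an estimate $g_k$ of $\nabla\phi(q_k)$.
2. Set $z_k=z_{k-1}-\frac{\pi_k}{3\lambda}\big(g_k+\lambda(q_k-x)\big)$.
3. Set $\bar z_k=(\Pi_{k-1}\bar z_{k-1}+\pi_kz_k)/\Pi_k$.

Return $y=\bar z_H$, $\hat g=\sum_k\pi_kg_k$ and the points $q_k$.

Relabel the clients so that $e_1=\min_ie_i$, and call client 1 the leader.

If $e_1>LR^2/T^2$, the server itself runs Branch$(F_w,0,\lambda,T)$ and outputs $y$. Each gradient uses one round of minibatching by all clients, and
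$$\lambda=\frac{16L}{T^2}+\frac1R\Big(\frac1T\sum_iw_i^2s_i^2\Big)^{1/2}.$$

### 4.2 Client roles and server update

If $e_1\le LR^2/T^2$, define the solvers and the delegating clients by
$$\mathcal A:=\{1\}\cup\{i:e_i+\zeta R/T<e_{\rm del}\},\qquad\mathcal D:=[n]\setminus\mathcal A.$$
Let $\omega=\sum_{i\in\mathcal D}w_i$, $p_1=w_1+\omega$, and $p_i=w_i$ for the other solvers. The leader is responsible for the pooled function
$$f_1:=\widetilde F_1+r,\qquad r:=\frac1{p_1}\sum_{i\in\mathcal D}w_i(F_i-F_1).$$
Put $f_i:=\widetilde F_i$ for the other solvers. If $p_1=0$, read every quotient by $p_1$ as zero.

Each $f_i$ is convex and $F_w=\sum_{i\in\mathcal A}p_if_i$. One round of minibatching gives an unbiased estimate of $\nabla r$ at a chosen point, with variance at most
$$\nu^2:=s_1^2+p_1^{-2}\sum_{i\in\mathcal D}w_i^2s_i^2.$$
Set $\kappa=\zeta T/R$ if $|\mathcal A|>1$, and $\kappa=0$ otherwise. Define
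$$\lambda_i:=\frac{16L}{H_i^2}+2\kappa+\frac{T^{3/2}s_i}{R}+\mathbf 1_{\{i=1\}}\Big(\frac{T^{3/2}\nu}{R}+\frac{24\,\omega}{p_1}\frac{T^2e_{\rm del}}{R^2}\Big).$$

**Algorithm 2: Solve or delegate.** Start from $y_i=z_i=0$ for $i\in\mathcal A$. Let $a_t=t/32$ and $A_t=t(t+1)/64$. For $t=1,\dots,\lfloor T/3\rfloor$:

1. Set $x_i=(A_{t-1}y_i+a_tz_i)/A_t$ and $c_i=\kappa\big(x_i-\sum_{j\in\mathcal A}p_jx_j\big)$.
2. *First round.* If $e_{\rm del}=\delta R^2/T^2$, let $\hat r_0$ estimate $\nabla r(x_1)$. Otherwise set $\hat r_0=0$.
3. *Second round.* Each solver runs Branch$(\widetilde F_i+\langle c_i+\mathbf 1_{\{i=1\}}\hat r_0,\cdot\rangle,x_i,\lambda_i,H_i)$ and obtains a new $y_i$ and a vector $\hat g_i$.
4. *Third round.* Draw one of the leader's query points, choosing $q_k$ with probability $\pi_k$. Let $\hat r_1$ estimate $\nabla r$ there.
5. Set $G_i=\hat g_i+\mathbf 1_{\{i=1\}}(\hat r_1-\hat r_0)$ and $z_i\leftarrow z_i-a_tG_i/\lambda_i$.

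Output $\hat x=\sum_{i\in\mathcal A}p_iy_i$.

The third round is a post-local correction. The remainder $r$ need not be convex, so its tangent planes are not lower bounds. Sampling it on the leader's realized path gives, in expectation, a lower model of the convex function $f_1$.

**Theorem 4.1 (Global guarantee).** Under Assumptions 2.1–2.3, for every $w\in\Delta_n$ the procedure above satisfies
$$\mathbb E[F(\hat x)-F_\star]\le C\Big(e_{\rm lead}+\frac1n\sum_i\min\{e_i,e_{\rm del}\}+e_{\rm com}+\mathcal J(w)\Big).$$

## 5 Lower-Bound Instances

For a threshold $\alpha>0$, let
$$Z_m:=\{z\in\mathbb R^D:|z_k|<\alpha\text{ for all }k>m\}.$$
A $C^1$ function $\phi$ is a *chain* if, for every $m$, one has $\partial_k\phi=0$ on $Z_m$ for all $k>m+1$. It *stops at $m$* if also $\partial_{m+1}\phi=0$ on $Z_m$. By convention every chain stops at $D$.

**Lemma 5.1 (Gated pair).** Let $K\ge2$, $N\ge1$ and $D=N(K+1)$. There are functions $G,r:\mathbb R^D\to\mathbb R$, a threshold $\alpha>0$, and a point $z_\star$ with $\|z_\star\|\le1$ such that:

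1. $G$ and $G+r$ are convex and $CK^2N^2$-smooth.
2. $r$ is $C\sqrt N$-Lipschitz and $CN^2$-smooth.
3. $z_\star$ minimizes both $G$ and $r$, and $r\ge r(z_\star)+1$ on $Z_{D-1}$.
4. $G$ and $r$ are chains, and $G$ stops at every multiple of $K+1$.

The bounds in item 2 do not depend on $K$, which is the point of the lemma. A client holding $G$ can finish a block of coordinates but never open the next one. A client holding $G+r$ can open blocks, but needs $K+1$ queries to cross each. Lengthening the blocks does not make the two clients less similar.

**Theorem 5.2 (Price of a weak group).** Let $\mathcal W\subseteq[n]$ be nonempty and
$$0<\varepsilon\le\min\Big\{\frac{LR^2}{T^2},\ \min_{i\in\mathcal W}e_i\Big\}.$$
If $\mathcal W\ne[n]$, assume also $\varepsilon\le e_{\rm del}$. Then
$$\mathcal E_T\ge\frac{c}{\log^2(2n)}\,\frac{|\mathcal W|}{n}\,\varepsilon.$$
If all $v_i=0$, the logarithm can be omitted.

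**Proposition 5.3 (Communication and sampling).** One has $\mathcal E_T\ge c\,e_{\rm com}$ and $\mathcal E_T\ge c\min\{e_{\rm stat},LR^2\}$.

The first bound uses the alternating chain of [5, 7]. We include a proof for randomized algorithms in the present class.

## 6 Conclusion

Under Assumptions 2.1–2.3, the minimax error for unequal horizons is given by one formula up to logarithms in $n$. Two decisions suffice to attain it. The statistical weights are clipped inverse variances, and each client solves or delegates according to a threshold. The remaining logarithms, time-varying horizons and smooth convex sample losses are not settled here.

## Appendix A: Controller proofs

**Lemma A.1 (Branch inequality).** Let $\phi$ be convex and $2L$-smooth, with unbiased gradient estimates of variance at most $Hs^2$. Let $\lambda\ge16L/H^2$. There is a random variable $\mathcal N$ with $\mathbb E\mathcal N\le s^2/\lambda$ such that Algorithm 1 satisfies, simultaneously for all $u$,
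$$\phi(y)+\frac\lambda2\|y-x\|^2+\frac\lambda2\sum_k\pi_k\|u-q_k\|^2\le\sum_k\pi_k\big[\phi(q_k)+\langle g_k,u-q_k\rangle\big]+2\lambda\|u-x\|^2+\mathcal N.\tag{1}$$

*Proof.* Put $\chi=\phi+\frac\lambda2\|\cdot-x\|^2$, $\xi_k=g_k-\nabla\phi(q_k)$, $\gamma_k=\nabla\chi(q_k)+\xi_k$ and $d_k=z_k-z_{k-1}$. Since $\pi_k^2/\Pi_k\le4/(H+1)^2\le1$, we have $(2L+\lambda)\pi_k^2/\Pi_k\le3\lambda/2$. Also $\bar z_k-q_k=\pi_kd_k/\Pi_k$. Smoothness and convexity at $q_k$ give
$$\Pi_k\chi(\bar z_k)-\Pi_{k-1}\chi(\bar z_{k-1})\le\pi_k\big[\chi(q_k)+\langle\gamma_k-\xi_k,z_k-q_k\rangle\big]+\frac{3\lambda}4\|d_k\|^2.$$
The update rule and Young's inequality give
$$\pi_k\langle\gamma_k,z_k-u\rangle=\frac{3\lambda}2\big(\|z_{k-1}-u\|^2-\|z_k-u\|^2-\|d_k\|^2\big),$$
$$-\pi_k\langle\xi_k,d_k\rangle\le\frac{\pi_k^2\|\xi_k\|^2}{3\lambda}+\frac{3\lambda}4\|d_k\|^2.$$
The $\|d_k\|^2$ terms cancel. Sum over $k$ and use
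$$\chi(q_k)+\langle\gamma_k,u-q_k\rangle=\phi(q_k)+\langle g_k,u-q_k\rangle+\frac\lambda2\|u-x\|^2-\frac\lambda2\|u-q_k\|^2.$$
This proves (1) with
$$\mathcal N=\sum_k\Big[\frac{\pi_k^2\|\xi_k\|^2}{3\lambda}-\pi_k\langle\xi_k,z_{k-1}-q_k\rangle\Big].$$
The inner products have mean zero, and $\sum_k\pi_k^2\le2/H$. ∎

**Lemma A.2 (Post-local certificate).** In the setting of Lemma A.1, suppose $\phi+\varrho$ is convex and
$$\|\nabla\varrho(z)\|\le\beta+\gamma\|z-x\|\quad\text{for all }z,\qquad\gamma\le\lambda/24.$$
Draw $k$ with law $\pi$. Let $\hat\varrho$ be an unbiased estimate of $\nabla\varrho(q_k)$ with variance at most $\nu^2$, and put $G=\hat g+\hat\varrho$. Then, for every fixed $u$,
$$\mathbb E\Big[(\phi+\varrho)(y)+\langle G,u-x\rangle+\frac{\|G\|^2}{32\lambda}+\frac\lambda4\|y-x\|^2\Big]\le(\phi+\varrho)(u)+\frac{s^2+\nu^2+19\beta^2}{\lambda}.$$

*Proof.* Let $V=\sum_k\pi_k\|q_k-x\|^2$ and $u_0=x-\hat g/(4\lambda)$. Then
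$$\frac\lambda4V\le\frac\lambda2\sum_k\pi_k\|u_0-q_k\|^2+\frac{\|\hat g\|^2}{32\lambda}.$$
Hence (1) at $u_0$ gives
$$\phi(y)+\frac\lambda2\|y-x\|^2+\frac\lambda4V+\frac{\|\hat g\|^2}{16\lambda}\le\sum_k\pi_k\big[\phi(q_k)+\langle g_k,x-q_k\rangle\big]+\mathcal N.$$
Add $\varrho(y)+\langle G,u-x\rangle$ to both sides and take expectations. By unbiasedness and convexity of $\phi+\varrho$ at each $q_k$, the right side is at most $(\phi+\varrho)(u)+s^2/\lambda+\mathbb EE$, where
$$E:=\varrho(y)-\sum_k\pi_k\big[\varrho(q_k)+\langle\nabla\varrho(q_k),x-q_k\rangle\big].$$
Subtract $\varrho(x)$ from both terms and integrate the bound on $\nabla\varrho$ along segments from $x$. With Young's inequality this gives
$$E\le\beta\|y-x\|+\frac\gamma2\|y-x\|^2+\sum_k\pi_k\Big[2\beta\|q_k-x\|+\frac{3\gamma}2\|q_k-x\|^2\Big]\le\frac{18\beta^2}\lambda+\frac\lambda4\|y-x\|^2+\frac\lambda8V.$$
Finally, $\|G\|^2/32\le(\|\hat g\|^2+\|\hat\varrho\|^2)/16$ and $\mathbb E\|\hat\varrho\|^2\le\nu^2+2\beta^2+2\gamma^2\mathbb EV$. The remaining $\frac\lambda8\mathbb EV$ on the left absorbs the last term. ∎

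**Proof of Theorem 4.1.** If $B>LR$, the output has error at most $LR^2/2\le\mathcal J(w)$. Assume $B\le LR$. The function $F-\sum_iw_iF_i$ is $B$-Lipschitz, and $B\|x\|-\frac B{2R}\|x\|^2\le BR/2$. Therefore
$$F(x)-F_\star\le F_w(x)-F_w(x_\star)+2BR\qquad\text{for all }x.\tag{2}$$
Write $S:=R(\sum_iw_i^2s_i^2/T)^{1/2}$, so that $\mathcal J(w)=BR+S$.

If $e_1>LR^2/T^2$, take $u=x_\star$ in (1). This gives $\mathbb EF_w(y)-F_w(x_\star)\le32LR^2/T^2+3S$, and the claim follows from (2). Assume from now on that $e_1=e_{\rm lead}$.

*Lifted objective.* For $Y=(y_i)_{i\in\mathcal A}$ and $\bar y=\sum_ip_iy_i$, put
$$\Psi(Y):=\sum_ip_if_i(y_i)+\frac\kappa2\sum_ip_i\|y_i-\bar y\|^2.$$
Each $F_w-f_i$ is $\zeta$-Lipschitz, and $\sum_ip_i(F_w-f_i)(\bar y)=0$. By Jensen's inequality,
$$F_w(\bar y)\le\sum_ip_iF_w(y_i)\le\sum_ip_if_i(y_i)+\zeta\sum_ip_i\|y_i-\bar y\|.$$
If $|\mathcal A|>1$, then $e_{\rm com}=\zeta R/T=\zeta^2/\kappa$, and Young's inequality gives
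$$F_w(\bar y)\le\Psi(Y)+e_{\rm com}/2.\tag{3}$$
If $|\mathcal A|=1$, (3) is immediate. In both cases $\kappa R^2/T^2\le e_{\rm com}$.

*One iteration.* Condition on the previous iterations and let $\phi_i=f_i+\langle c_i,\cdot\rangle$. We apply Lemma A.2 to each solver. For $i\ne1$ take $\varrho=0$. For the leader take $\varrho=r-\langle\hat r_0,\cdot\rangle$, first conditioning on $\hat r_0$. There are two cases.

- If $e_{\rm del}=\delta R^2/T^2$, use $\beta=\|\hat r_0-\nabla r(x_1)\|$ and $\gamma=\delta\omega/p_1$. Then $\mathbb E\beta^2\le\nu^2$ and $\gamma\le\lambda_1/24$.
- Otherwise use $\beta=\zeta\omega/p_1$ and $\gamma=0$. Then $\beta\le\lambda_1R/T^{3/2}$.

By the choice of $\lambda_i$, in all cases and for every fixed $u_i$,
$$\mathbb E\Big[\phi_i(y_i)+\langle G_i,u_i-x_i\rangle+\frac{\|G_i\|^2}{32\lambda_i}+\frac{\lambda_i}4\|y_i-x_i\|^2\Big]\le\phi_i(u_i)+\frac{C\lambda_iR^2}{T^3}.\tag{4}$$
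The penalty in $\Psi$ is convex and $\kappa$-smooth in the $p$-weighted norm, with gradient $(c_i)$ at $(x_i)$. So, for $U=(u_i)$,
$$\Psi(Y)-\Psi(U)\le\sum_ip_i\Big[\phi_i(y_i)-\phi_i(u_i)+\frac\kappa2\|y_i-x_i\|^2\Big].$$
The last term is absorbed by (4), since $\lambda_i\ge2\kappa$.

Now index the variables by iteration and choose $u_i=(A_{t-1}y_{i,t-1}+a_tx_\star)/A_t$. Then $A_t(x_i-u_i)=a_t(z_{i,t-1}-x_\star)$, and
$$a_t\langle G_i,z_{i,t-1}-x_\star\rangle=\frac{\lambda_i}2\big(\|z_{i,t-1}-x_\star\|^2-\|z_{i,t}-x_\star\|^2\big)+\frac{a_t^2\|G_i\|^2}{2\lambda_i}.$$
We have $a_t^2/2\le A_t/32$. Convexity gives $A_t\Psi(U)\le A_{t-1}\Psi(Y_{t-1})+a_tF_w(x_\star)$. With $\Lambda=\sum_ip_i\lambda_i$, the potential
$$\mathcal V_t:=A_t\big(\Psi(Y_t)-F_w(x_\star)\big)+\frac12\sum_ip_i\lambda_i\|z_{i,t}-x_\star\|^2$$
therefore satisfies $\mathbb E\mathcal V_t\le\mathbb E\mathcal V_{t-1}+CA_t\Lambda R^2/T^3$. Summing over $\lfloor T/3\rfloor\ge T/5$ iterations shows that the final $Y$ satisfies
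$$\mathbb E\Psi(Y)-F_w(x_\star)\le C\Lambda R^2/T^2.\tag{5}$$

*Total cost.* Since $p_1\nu R/\sqrt T\le e_1+S$,
$$\frac{\Lambda R^2}{T^2}\le C\Big(e_1+\sum_{i\in\mathcal A\setminus\{1\}}w_ie_i+\omega e_{\rm del}+e_{\rm com}+S\Big).$$
For $i\in\mathcal A\setminus\{1\}$ we have $e_i=\min\{e_i,e_{\rm del}\}$. For $i\in\mathcal D$ we have
$$e_{\rm del}=\min\{e_{\rm del},e_i+\zeta R/T\}\le\min\{e_i,e_{\rm del}\}+e_{\rm com}.$$
Finally, $e_{\rm del}\le\zeta R$ gives
$$\sum_iw_i\min\{e_i,e_{\rm del}\}\le\frac1n\sum_i\min\{e_i,e_{\rm del}\}+BR.$$
Combine these bounds with (2), (3) and (5). ∎

## Appendix B: Construction of the gated pair

Fix $h\in C^2(\mathbb R)$ with $h=0$ on $(-\infty,0]$, $h'=1$ on $[1,\infty)$ and $0\le h''\le2$. Then $t_+-1\le h(t)\le t_+$. We first construct unscaled functions, with threshold $\alpha=\frac12K^{-3/2}$. A coordinate is *small* if its absolute value is below $\alpha$.

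**One block.** For $z=(z_0,\dots,z_K)$, write $t_0=z_0$, $t_K=z_K$, and $t_k=\sqrt Kz_k$ for $0<k<K$. Define
$$Q:=\frac2K\sum_{k=1}^{K-1}h\big(K(t_k-t_{k+1})-1\big),\qquad\Phi:=t_0-2t_1+Q+h(t_K-1)-2,$$
$$\psi:=h(\Phi),\qquad P:=-t_0+h\big(t_0-h(t_K-1)-11\big).$$
The piece $P$ decreases with $t_0$, but only by a constant until the far end $t_K$ of the block has moved. It is not convex. The gate $\psi$ supplies the missing curvature.

*(a) The function $\psi+pP$ is convex for $0\le p\le1$.* The function $\Phi$ is convex. Let $\mathbf e$ be the unit vector of coordinate $K$, and put $\sigma=t_0-h(t_K-1)-11$. Then
$$\nabla^2\psi\succeq h'(\Phi)\,h''(t_K-1)\,\mathbf e\mathbf e^\top,\qquad\nabla^2P\succeq-h'(\sigma)\,h''(t_K-1)\,\mathbf e\mathbf e^\top.$$
It suffices to show that $h'(\Phi)=1$ whenever $\sigma>0$. Telescoping gives $Q\ge2(t_1-t_K)-4$. So $\sigma>0$ implies
$$\Phi\ge11+2h(t_K-1)-2t_K-6\ge1,$$
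where we used $h(t_K-1)\ge t_K-2$.

*(b) Regularity.* In the variables $t$, every partial derivative of $\Phi$ is bounded by $2$, and $\|\nabla^2\Phi\|\le CK$. In the variables $z$, this gives $\|\nabla\Phi\|^2\le CK^2$ and $\|\nabla^2\Phi\|\le CK^2$. Thus $\psi$ is $CK^2$-smooth. The function $P$ depends only on $z_0$ and $z_K$. It satisfies $\|\nabla P\|\le\sqrt2$ and $\|\nabla^2P\|\le C$.

*(c) Small coordinates.* A small coordinate has $|t_k|<1/(2K)$. A term of $Q$ with two small coordinates therefore vanishes locally. Three facts follow.

- If all coordinates after $z_m$ are small, where $m\ge0$, then $\partial_k\psi=0$ for $k>m+1$.
- If the whole block is small, then $\Phi<0$, $\nabla\psi=0$ and $P<1/2$.
- If $z_K$ is small, then locally $P=-t_0+h(t_0-11)\ge-12$, which depends only on $z_0$.

*(d) The valley.* If all $t_k=M\ge1$, then $Q=0$ and $\Phi=-M+h(M-1)-2<0$. Also $\sigma\le-9$. Hence $\psi=0$ and $P=-M$. This point has squared norm at most $3M^2$.

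**Proof of Lemma 5.1.** Split $z\in\mathbb R^D$ into consecutive blocks $z^1,\dots,z^N$. Put $\theta_0=-28N$ and $\theta_j=P(z^j)-14j$, and define
$$G(z):=\sum_{j=1}^N\psi(z^j),\qquad r(z):=\max_{p\in\Delta_{N+1}}\Big\{\sum_{j=0}^Np_j\theta_j-\frac12\|p\|^2\Big\}.$$
The maximizer $p$ is the Euclidean projection of $\theta$ onto the simplex. It is $1$-Lipschitz in $\theta$, and $p_j=0$ whenever $\theta_j\le\max_k\theta_k-1$. Moreover,
$$r\ge\max_k\theta_k-\tfrac12,\qquad\nabla r=\sum_{j\ge1}p_j\nabla P(z^j).$$

*Convexity and regularity.* The function $G$ is convex. For fixed $p$, the sum $\sum_j[\psi(z^j)+p_jP(z^j)]$ is convex by (a). Thus $G+r$ is a maximum of convex functions. The blocks are orthogonal, so (b) shows that $G$ is $CK^2$-smooth and that $r$ is $\sqrt2$-Lipschitz and $C$-smooth.

*Chain properties.* Let $z\in Z_m$ with $m<D$, and let block $j$ contain coordinate $m+1$. Every later block is small, and so is the last coordinate of block $j$. If $m$ is a multiple of $K+1$, all of block $j$ is small. By (c), $G$ is a chain that stops at these multiples.

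For $j'>j$, (c) also gives
$$\theta_{j'}<\tfrac12-14(j+1)<-13-14j\le\theta_j-1.$$
So $p_{j'}=0$. Block $j$ contributes to $\nabla r$ only in its first coordinate. Hence $r$ is a chain.

*Minimizer and gap.* Let every block of $z_\star$ be the point in (d) with $M=28N$. Then $\|z_\star\|\le49N^{3/2}$ and $G(z_\star)=0=\min G$. All $\theta_j\le\theta_0-1$ for $j\ge1$, so $r(z_\star)=-28N-\frac12=\min r$. On $Z_{D-1}$ we have $\theta_N\ge-12-14N$, and therefore
$$r-r(z_\star)\ge14N-12\ge2N.$$

Replace each function $\phi$ by $\phi(49N^{3/2}\,\cdot)/(2N)$, and rescale $z_\star$ and $\alpha$ accordingly. Lipschitz constants are multiplied by $C\sqrt N$ and smoothness constants by $CN^2$. This gives all four claims. ∎

## Appendix C: Lower-bound proofs

Consider oracles on $\mathbb R^D$ that return $\nabla\phi_{i,\xi}$. Here $\xi$ is a fresh random variable with finitely many values, each $\phi_{i,\xi}$ is a chain, and $\phi_i=\mathbb E\phi_{i,\xi}$ is convex.

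Assign *levels* as follows. The initial level is $0$. A query made at level $m$ leaves that client at level $m$ if the sampled function stops at $m$, and otherwise raises it to $m+1$. After each round, all clients receive the largest level. Levels depend only on the draws $\xi$.

**Lemma C.1 (Embedding).** There is an absolute $c_1>0$ with the following property. Suppose that:

1. Each $\phi_i$ is $c_1L$-smooth. Each $\phi_i-\phi_j$ is $c_1\zeta$-Lipschitz and $c_1\delta$-smooth. Either all $\phi_i$ coincide or $\zeta,\delta>0$.
2. Each $\phi_{i,\xi}-\phi_i$ is zero or has a positive Lipschitz constant $\ell_{i,\xi}$. Taking $\ell_{i,\xi}=0$ in the first case, $\mathbb E\ell_{i,\xi}^2\le c_1^2v_i^2/b_i$.
3. The average $\bar\phi$ has a minimizer of norm at most $R$, and $\bar\phi-\min\bar\phi\ge\varepsilon$ on $Z_{D-1}$.
4. With probability at least $3/4$, the level after $T$ rounds is below $D$.

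Then $\mathcal E_T\ge\varepsilon/2$.

*Proof.* We first cut off the functions, so that queries of arbitrary size are allowed. Fix a smooth radial $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$. Fix a smooth radial convex $W\ge0$ that vanishes on the unit ball, has $\nabla^2W\preceq CI$, and satisfies $\nabla^2W\succeq I$ and $W\ge c$ for $2\le\|x\|\le3$. The radial profiles do not depend on $d$.

For $U=(u_1,\dots,u_D)$ with orthonormal columns in $\mathbb R^d$, define
$$F_{i,\xi}(x):=\chi(x/\rho)\,\phi_{i,\xi}(U^\top x)+C_1c_1L\rho^2\,W(x/\rho),\qquad F_i:=\mathbb EF_{i,\xi}.$$
Let $\ell>0$. On the ball of radius $3\rho$, a fixed $\ell$-Lipschitz function is $O(\ell\rho)$ once $\rho$ is large. A fixed $\ell$-smooth function is $O(\ell\rho^2)$ there, with gradient $O(\ell\rho)$. By the product rule, multiplication by $\chi(\cdot/\rho)$ increases these Lipschitz and smoothness constants by at most an absolute factor. The required $\rho$ does not depend on $U$ or $d$.

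For a large absolute $C_1$, the term $W$ makes $F_i$ convex in the shell $2\rho\le\|x\|\le3\rho$. Elsewhere convexity is immediate. The term $W$ cancels from differences and from the noise. For small $c_1$, Assumptions 2.2 and 2.3 hold and each $F_i$ is $L$-smooth.

For $\rho>R$, the average $F$ has a minimizer of norm at most $R$, and $F_\star=\min\bar\phi$. Also $F(x)\ge\bar\phi(U^\top x)$ for $\|x\|\le2\rho$. For large $\rho$, $F-F_\star\ge\varepsilon$ on the sphere of radius $2\rho$, and hence outside it by convexity.

Draw $U$ uniformly, and fix the algorithm's random bits and all draws $\xi$. Consider an ideal execution. A query that leaves a client at level $m'$ is answered with $u_k$ replaced by $0$ for all $k>m'$. In this execution, a query $x$ made at level $m$ depends on $U$ only through $u_1,\dots,u_m$. The same holds for the output, with $m$ the final level. If $\|x\|\le3\rho$ and $k>m$, Chebyshev's inequality gives
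$$\mathbb P\big(|\langle u_k,x\rangle|\ge\alpha\big)\le\frac{9\rho^2}{(d-D)\alpha^2}.$$
There are finitely many queries. For large $d$, with probability at least $3/4$, every such query and the output, if its norm is at most $3\rho$, satisfy $U^\top x\in Z_m$.

On $Z_m$, the sampled function does not depend on coordinates beyond $m'$. Outside the ball of radius $3\rho$, replies do not depend on $U$. So on this event the ideal and true executions coincide, by induction over the queries. With probability at least $1/2$ the final level is also below $D$, and then $F(\hat x)-F_\star\ge\varepsilon$. Averaging over $U$ gives a fixed instance with expected error at least $\varepsilon/2$. ∎

**Proof of Theorem 5.2.** Choose
$$K:=\Big\lceil\frac1T\sqrt{\frac{2LR^2}{\varepsilon}}\Big\rceil,\qquad N:=\lceil4T(3+\log n)\rceil,\qquad\varepsilon':=c_0\,\varepsilon\,\frac{T^2}{N^2}.$$
Then $K\ge2$ and $K^2\le8LR^2/(\varepsilon T^2)$. Take the pair from Lemma 5.1 and replace each function $\phi$ by $\varepsilon'\phi(\cdot/R)$. The resulting $G$ and $G+r$ are $Cc_0L$-smooth. The function $r$ is $Cc_0\varepsilon\sqrt T/R$-Lipschitz and $Cc_0\varepsilon T^2/R^2$-smooth.

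Give $\phi_i=G+r$ to the clients in $\mathcal W$ and $\phi_i=G$ to the others. If $\mathcal W\ne[n]$, the condition $\varepsilon\le e_{\rm del}$ bounds the two constants of $r$ by $Cc_0\zeta$ and $Cc_0\delta$. The average is $G+\frac{|\mathcal W|}nr$. Its gap on $Z_{D-1}$ is at least $\frac{|\mathcal W|}n\varepsilon'$.

At level $m$, say that $\lceil m/(K+1)\rceil$ blocks are open. There are three kinds of clients.

- A client outside $\mathcal W$ receives exact gradients of $G$. It opens no block, whatever its horizon.
- A client in $\mathcal W$ with $H_i\le K$ receives exact gradients of $G+r$. It opens at most one block per round.
- A client in $\mathcal W$ with $H_i>K$ receives the gradient of $G+H_i\xi r$, where $\xi\sim\mathrm{Bernoulli}(1/H_i)$. It can open a block only when $\xi=1$.

For the third kind, $LR^2/(H_iT)^2<\varepsilon/2$. Since $e_i\ge\varepsilon$, this forces $s_iR/\sqrt T\ge\varepsilon/2$. The mean square Lipschitz constant of $(H_i\xi-1)r$ is then at most
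$$H_i\big(Cc_0\varepsilon\sqrt T/R\big)^2\le4C^2c_0^2\,v_i^2/b_i.$$
So conditions 1–3 of Lemma C.1 hold for small $c_0$.

Let $X_i\sim\mathrm{Bin}(H_i,1/H_i)$ count the successes of such a client in one round. Since $\mathbb Ee^{X_i}\le e^{e-1}$, Jensen's inequality gives $\mathbb E\max_iX_i\le2+\log n$. The expected number of open blocks after $T$ rounds is at most $T(3+\log n)$. By Markov's inequality, fewer than $N$ are open with probability at least $3/4$. Lemma C.1 now gives $\mathcal E_T\ge\frac{|\mathcal W|}{2n}\varepsilon'$.

If all $v_i=0$, the third kind of client does not occur, and $N=T+1$ suffices. ∎

**Proof of Proposition 5.3.** *Communication.* Assume $e_{\rm com}>0$. Let $D=T+1$ and $\alpha=1/2$, and let $z_0=3D$ be a constant. For $j\in\{0,1\}$ define
$$\varphi_j(z):=\sum_{\substack{1\le k\le D\\k\equiv j\ (\mathrm{mod}\ 2)}}h(z_{k-1}-z_k-1).$$
Each $\varphi_j$ is a convex chain that is $4$-smooth and $\sqrt{2D}$-Lipschitz. It stops at every $m\equiv j\pmod 2$. Both functions vanish at $3D\mathbf 1$, which has norm $3D^{3/2}$. On $Z_{D-1}$, telescoping gives
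$$\varphi_0+\varphi_1\ge z_0-z_D-2D\ge D/2.$$
Split the clients into two groups, each of size at least $n/3$. Give group $j$ exact gradients of
$$\frac{c_0e_{\rm com}}{D}\,\varphi_j(3D^{3/2}z/R).$$
This function is $Cc_0\delta$-smooth and $Cc_0\zeta$-Lipschitz, and $\delta\le L$. The level rises by at most one per round, so it stays below $D$. The gap is at least $c_0e_{\rm com}/6$. Apply Lemma C.1.

*Sampling.* First let $\zeta<\infty$, and assume $e_{\rm stat}>0$. Write both norms in $\mathcal J$ as maxima and apply the minimax theorem:
$$\frac{e_{\rm stat}}R=\max_{\|\beta\|_\infty\le\zeta,\ \|t\|_2\le1}\Big\{\frac1n\sum_i\beta_i+\min_i\Big(\frac{s_it_i}{\sqrt T}-\beta_i\Big)\Big\}.$$
At a maximizer, let $m$ be the inner minimum and put $\theta_i=(m+\beta_i)_+$. Then
$$\bar\theta:=\frac1n\sum_i\theta_i\ge\frac{e_{\rm stat}}R,\qquad|\theta_i-\theta_j|\le2\zeta,\qquad\theta_i\le\frac{s_i|t_i|}{\sqrt T}.$$
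Let $a=\min\{1/2,LR/\bar\theta\}$ and $\mu=a\bar\theta/R\le L$. Consider the two one-dimensional instances
$$F_i^\pm(x)=\frac\mu2x^2\mp a\theta_ix,$$
with Gaussian gradient noise of variance $v_i^2/b_i$. They satisfy the assumptions and have minimizers $\pm R$.

Clients with $s_i=0$ have $\theta_i=0$ and carry no information. The Kullback–Leibler divergence between the two transcripts is therefore at most
$$\sum_{i:s_i>0}\frac{2a^2T\theta_i^2}{s_i^2}\le\frac12.$$
By Pinsker's inequality, on one of the instances the output is at distance at least $R$ from the minimizer with probability at least $1/4$. Its expected error is at least $\mu R^2/8\ge\frac1{16}\min\{e_{\rm stat},LR^2\}$. The case $\zeta=\infty$ follows by letting $\zeta\to\infty$, since $\mathcal E_T$ is nondecreasing in $\zeta$. ∎

## Appendix D: Proofs of the minimax statements

**Proof of Theorem 3.1.** The upper bound is Theorem 4.1 at a minimizer of $\mathcal J$, together with the bound $LR^2/2$ for the output $0$.

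For the lower bound it suffices to treat each of the four terms, capped at $LR^2$. Proposition 5.3 covers $e_{\rm com}$ and $e_{\rm stat}$. Theorem 5.2 with $\mathcal W=[n]$ covers $e_{\rm lead}$.

Sort the numbers $\min\{e_i,e_{\rm del}\}$ as $\varepsilon_1\ge\dots\ge\varepsilon_n$, and note that $\varepsilon_1\le LR^2/T^2$. Apply Theorem 5.2 to the first $j$ clients with $\varepsilon=\varepsilon_j$, whenever $\varepsilon_j>0$. This gives
$$\mathcal E_T\ge\frac{c\,M}{\log^2(2n)},\qquad M:=\max_j\frac{j\varepsilon_j}n,$$
without the logarithm if all $v_i=0$. Finally,
$$\frac1n\sum_j\varepsilon_j\le M\sum_j\frac1j\le(1+\log n)M.$$
If there are at most $k$ distinct values, each group of equal values contributes at most $M$, so the average is at most $kM$. ∎

**Proofs of Corollaries 3.2 and 3.3.** In Corollary 3.2, $e_{\rm stat}=0$ and $e_{\rm lead}=e_1\le e_2\le LR^2/T^2$. Substitute these into Theorem 3.1 with $n=2$.

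In Corollary 3.3, uniform weights minimize both terms of $\mathcal J$, and $\min\{e_i,e_{\rm del}\}\le e_{\rm lead}$. Apply Theorem 3.1 with $k=1$. ∎

**Proof of Proposition 3.4.** Minimize $\mathcal J$ over the hyperplane $\sum_iw_i=1$. A minimizer exists by coercivity, and the square-root term is differentiable there. The optimality conditions give $\tau_-\le\tau_+$, equal when $\zeta=0$, such that $w_is_i^2\in[\tau_-,\tau_+]$ for every $i$. The value is $\tau_-$ if $w_i>1/n$ and $\tau_+$ if $w_i<1/n$. Some $w_i\ge1/n$, so $\tau_+>0$. Hence all weights are positive, the minimizer lies in $\Delta_n$, and it has the stated form. ∎
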